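# Replacing the Server in Combination Networks with Secure Delivery: The Cost in Cache Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies combination networks in which each end user has a cache of $M$ files and is attached to $r$ relays, and each relay has a cache of $N$ files and serves $\hat K$ users. Without secrecy, a server with $D$ files can stay silent during delivery exactly when $M+rN\ge D$. Under secure delivery, the schemes of Zewail and Yener need an excess memory $\Delta=M+rN-D$ of up to $\hat K+1$ files. We determine how far this excess can be reduced. First, we construct schemes with $\Delta\le\frac{D-M}{D-1}\min\{\hat K,\,2\sqrt D+1\}$ for $\sqrt D\le M\le D$. Next, we prove that every scheme with a silent server, linear or not, has $\Delta\ge\frac{D-M}{D}\min\{\frac{\hat KD}{D+\hat K},\,\sqrt{2D+1}-1\}$. The bounds differ by a factor of at most $\sqrt2+O(D^{-1/2})$, uniformly over all combination networks. If $D\ge\hat K(\hat K-2)/2$, the least excess is found to within three files for all $1\le M\le D$. When secure caching is also required, the excess minimized over $M$ lies between the same two minima, without the prefactors. The converse uses random permutations to turn any scheme into one with independent relay caches.

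**Index Terms:** Combination networks, caching relays, secure delivery, secure caching, key storage, converse bounds.

## I. Introduction

Coded caching stores content before the demands are known, so that one transmission can later serve several users [1]. In a combination network, the server reaches the users through $h$ relays, and there is one user for every set of $r$ relays [2]. Zewail and Yener [3] placed caches at the relays as well. They showed that the caches can take over the entire delivery phase once a user and its relays have enough memory for the library, i.e., once $M+rN\ge D$. We call such operation *server-free*.

Later work on combination networks has improved the first-hop rate without secrecy constraints, both without relay caches [4] and with them [5]. Multi-server networks with random connections and limited storage were studied in [6], again without secrecy. Secure retrieval from MDS-coded servers was studied in [7], and secure device-to-device delivery in [8].

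Reference [3] also considered *secure delivery* [9], which hides the library from an eavesdropper, and *secure caching* [10], which hides unrequested files from each user. To be server-free under secure delivery, its schemes store a separate key at each relay for each of the relay's $\hat K=\binom{h-1}{r-1}$ users. The excess $\Delta=M+rN-D$ is then as large as $\hat K+1$ files. For $r=h/2$ and as many files as users, this is more than half of the library. The cut-set bounds of [3] give only $\Delta\ge0$, and we know of no earlier converse that addresses this gap.

In this paper, we show that the cost of secure delivery is governed by the smaller of $\hat K$ and $\sqrt D$. Let

$$
\lambda=\min\Big\{\frac{\hat KD}{D+\hat K},\ \sqrt{2D+1}-1\Big\},\qquad \kappa=\min\big\{\hat K,\ 2\sqrt D+1\big\}. \tag{1}
$$

All of the following results concern server-free operation.

1. Under secure delivery, for $\sqrt D\le M\le D$, the least excess lies between $\frac{D-M}{D}\lambda$ and $\frac{D-M}{D-1}\kappa$.
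2. If $D\ge\hat K(\hat K-2)/2$, the least excess under secure delivery is found to within three files for all $1\le M\le D$. One key per user, as in [3], is then essentially optimal. This covers every network with $r=2$ and at least as many files as users.
3. Under both secrecy requirements, the excess minimized over $M$ lies between $\lambda$ and $\kappa$.
4. For fixed $r$, $D\ge\hat K$, and second-hop rate at most $1/r$, the order of the least excess under secure delivery is found for all $1\le M\le D$.

The square root comes from a conflict between two uses of memory. Coded multicasting reduces the amount of key that a relay needs. However, multicasting needs redundancy among the caches, and this redundancy also counts toward the excess.

Our first scheme is a small modification of those in [3] and [9]; combining MDS-coded storage with padded multicasts also appears in [7]. The second scheme builds on the secret sharing placement of [3] and [10], and reuses the sharing randomness as a delivery key. The main contribution is the converse. Its chain-rule step follows Yu, Maddah-Ali and Avestimehr [11]. We apply that step to an auxiliary network in which only the redundant part of a cache counts as side information. The construction draws on the conditionally independent copies of Zhang and Yeung [12] and on the use of permutations of type classes by Chan and Yeung [13].

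Section II sets up the problem, and Sections III and IV present the two schemes. Section V derives the lower bounds. Section VI compares the bounds, and Section VII lists what remains open.

## II. System Model

### A. Network Model

We use the model of [3] with first-hop rate zero. There are $h$ relays and $K=\binom hr$ users, where $1\le r<h$. User $k$ is attached by noiseless unicast links to its own $r$-subset $\mathcal N_k\subset[h]$ of relays. Each relay serves $\hat K=rK/h$ users.

The library $W=(W_1,\dots,W_D)$ consists of $D\ge2$ independent uniform files of $F$ bits. We write $W_{-n}$ for all files except $W_n$. A set used as a subscript denotes a tuple, and $x^+=\max\{x,0\}$. Entropies are measured in units of $F$ bits. Reference [3] assumes $D\ge K$; we assume this only where stated.

### B. Caching Model

**Definition 1** (Cache Placement). The cache $V_j$ of relay $j$ and the cache $Z_k$ of user $k$ are finite-valued functions of $W$ and of the server's randomness, with $H(V_j)\le N$ and $H(Z_k)\le M$.

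**Definition 2** (Server-Free Delivery). The demand vector $\mathbf d\in[D]^K$ is public. Relay $j$ sends a signal $Y_{j,k}$ of at most $R_2F$ bits to each of its users $k$. The tuple $Y_j$ of these signals is a function of $V_j$, $\mathbf d$, and the relay's independent private randomness. User $k$ decodes $W_{d_k}$ from its view $O_k=(Z_k,(Y_{j,k})_{j\in\mathcal N_k})$.

Private randomness is not part of the model in [3]. Allowing it strengthens the converse, and our schemes do not use it.

**Definition 3** (Achievability). A triple $(M,N,R_2)$ is achievable with secure delivery if a sequence of schemes with $F\to\infty$ meets these three limits up to $o(1)$, has vanishing error probability, and satisfies

$$
I(W;Y_{[h]})=o(1)\quad\text{for all }\mathbf d. \tag{2}
$$

Secure caching requires in addition that

$$
I(W_{-d_k};O_k)=o(1)\quad\text{for all }\mathbf d,k. \tag{3}
$$

Our schemes have zero error and zero leakage, so all results also hold under the stricter secrecy conditions of [3]. Convex combinations of achievable triples are achievable by memory sharing. We take $M\ge1$, since secure delivery is impossible otherwise.

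The *excess* and the *relay excess* are

$$
\Delta=M+rN-D,\qquad E=rN-D.
$$

For a given $M$, let $\Delta^s(M)$ be the least excess under (2), and let $E^{sc}(M)$ be the least relay excess under (2) and (3). In both, $R_2$ is unrestricted. The server-free points of [3, Theorems 3 and 5] give

$$
\Delta^s(M)\le\frac{D-M}{D-1}(\hat K+1)\quad(M\le D),\qquad E^{sc}(M)\le\hat K. \tag{4}
$$

(The memory expression in the arXiv version of [3, Theorem 3] has $N$ in a denominator where the piece sizes of the scheme give $D$. We use the latter.)

For $t\in\{0,\dots,\hat K-1\}$, define

$$
m_t=\frac{Dt}{\hat K-t},\qquad \rho_t=\frac{\hat K}{t+1}.
$$

For any real $x>1$, the choice $t=\lfloor\hat K/x\rfloor$ gives

$$
\frac t{\hat K}\le\frac1x,\qquad m_t\le\frac D{x-1},\qquad \rho_t\le x. \tag{5}
$$

## III. Server-Free Caching with Secure Delivery

As in [3], each file $W_n$ is encoded by an $(h,r)$ MDS code into symbols $f_n^1,\dots,f_n^h$ of $F/r$ bits. Relay $j$ delivers the $j$-th symbol, and different relays use independent keys. It therefore suffices, here and in Section IV, to describe one relay. We drop $j$ and number the relay's users $1,\dots,\hat K$.

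### A. Cache Placement Phase

Fix $t\in\{0,\dots,\hat K-1\}$. Throughout, $\mathcal T$ ranges over the $t$-subsets and $\mathcal S$ over the $(t+1)$-subsets of $[\hat K]$. Split $f_n$ into equal pieces $f_{n,\mathcal T}$, and draw independent uniform keys $Q_{\mathcal S}$ of the same size.

User $i$ stores all $f_{n,\mathcal T}$ with $i\in\mathcal T$ and all $Q_{\mathcal S}$ with $i\in\mathcal S$. The relay stores

$$
g_{n,\mathcal T}=\begin{cases}f_{n,\mathcal T},&1\in\mathcal T,\\ f_{n,\mathcal T}\oplus Q_{\mathcal T\cup\{1\}},&1\notin\mathcal T,\end{cases}
$$

for all $n$ and $\mathcal T$. For each $\mathcal S$ with $1\notin\mathcal S$, it also stores

$$
Q'_{\mathcal S}=Q_{\mathcal S}\oplus\bigoplus_{i\in\mathcal S}Q_{(\mathcal S\setminus\{i\})\cup\{1\}}.
$$

### B. Coded Delivery Phase

For each $\mathcal S$, the relay forms $\bigoplus_{i\in\mathcal S}g_{d_i,\mathcal S\setminus\{i\}}$ and adds $Q'_{\mathcal S}$ if $1\notin\mathcal S$. In both cases the result is

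$$
X_{\mathcal S}=Q_{\mathcal S}\oplus\bigoplus_{i\in\mathcal S}f_{d_i,\mathcal S\setminus\{i\}},
$$

which it sends to the users in $\mathcal S$. User $i$ removes the key and the cached pieces, and so completes $f_{d_i}$. The symbols from its $r$ relays determine its file. Each $X_{\mathcal S}$ has its own one-time pad, so (2) holds with zero leakage.

### C. Memory and Rate

Counting the stored pieces gives

$$
M_t=1+\frac{t(D-1)}{\hat K},\qquad rN=D+\binom{\hat K-1}{t+1}\Big/\binom{\hat K}t .
$$

Since $\frac{\hat K-t}{\hat K}=\frac{D-M_t}{D-1}$, we have

$$
\Delta=\frac{Dt}{\hat K}+\frac{\hat K-t}{t+1}=\frac{D-M_t}{D-1}(m_t+\rho_t),\qquad R_2=\frac{D-M_t}{r(D-1)}.
$$

Memory sharing with the point $(M,N,R_2)=(D,0,0)$ proves the following theorem.

**Theorem 1.** *For $t\in\{0,\dots,\hat K-1\}$ and $M_t\le M\le D$, server-free secure delivery is achievable with*

$$
\Delta=\frac{D-M}{D-1}(m_t+\rho_t),\qquad R_2=\frac{D-M}{r(D-1)}.
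$$

Taking $t=0$, or $x=1+\sqrt D$ in (5), for which $M_t\le\sqrt D$, gives two special cases.

**Corollary 1.** *For $1\le M\le D$, $\Delta^s(M)\le\frac{D-M}{D-1}\hat K$. For $\sqrt D\le M\le D$, $\Delta^s(M)\le\frac{D-M}{D-1}\kappa$.*

**Remark 1.** The rate $R_2$ is the same as in [3, Theorem 3], so the saving in memory adds no load to the second hop.

## IV. Server-Free Caching with Secure Caching and Secure Delivery

Under (3), the users cache secret shares instead of pieces. The relay must store the randomness behind the shares, and we use that randomness a second time to pad the signals. Any further key material may be kept either at the relay or at the users.

### A. Cache Placement Phase

Fix $t\in\{0,\dots,\hat K-1\}$, and let

$$
p=\binom{\hat K-1}t,\qquad q=\binom{\hat K-1}{t-1},\qquad L=\binom{\hat K}{t+1},
$$

with $q=0$ if $t=0$. Choose integers $a,b\ge0$ with $a+b=(L-p-Dq)^+$. We view $f_n$ as a vector in $\mathbb F^p$, where $\mathbb F$ is a sufficiently large field of characteristic two.

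We use the following ramp secret sharing scheme [14]. Fix $2p+q$ distinct field elements, namely $\beta_1,\dots,\beta_p$ and one $\alpha_{\mathcal T}$ for each $\mathcal T$. For $x\in\mathbb F^p$ and $u\in\mathbb F^q$, take the polynomial of degree less than $p+q$ whose values are $x$ at the $\beta$'s and $u$ at the points $\alpha_{\mathcal T}$ with $1\in\mathcal T$. The share $\mathrm{sh}_{\mathcal T}(x,u)$ is its value at $\alpha_{\mathcal T}$. Interpolation gives three properties.

- **(S1)** The shares are linear in $(x,u)$, and a linear map reconstructs $x$ from all $p+q$ shares. If any $q$ shares are fixed, this map is a bijection from the other $p$ shares to $x$.
- **(S2)** For fixed $x$ and $i$, the map $u\mapsto(\mathrm{sh}_{\mathcal T}(x,u))_{\mathcal T\ni i}$ is a bijection.
- **(S3)** If $1\in\mathcal T$, then $\mathrm{sh}_{\mathcal T}(x,0)=0$.

The server draws independent uniform vectors $U_1,\dots,U_D\in\mathbb F^q$, $Q\in\mathbb F^p$, $Q^{\rm rel}\in\mathbb F^a$ and $Q^{\rm usr}\in\mathbb F^b$. Public matrices $C_n\in\mathbb F^{p\times b}$ and $G\in\mathbb F^{L\times(Dq+a)}$ will be chosen in Section IV-C. Set

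$$
g_n=f_n+Q+C_nQ^{\rm usr},\qquad P=(P_{\mathcal S})_{\mathcal S}=G\,(U_1,\dots,U_D,Q^{\rm rel}).
$$

Let $\Lambda_iP$ be the output of the reconstruction map when share $\mathcal T$ is set to $0$ if $i\in\mathcal T$, and to $P_{\mathcal T\cup\{i\}}$ otherwise.

The relay stores all $g_n$, all $U_n$, and $Q^{\rm rel}$. User $i$ stores $Q^{\rm usr}$, the vector $Q_i=Q+\Lambda_iP$, and the shares $\mathrm{sh}_{\mathcal T}(g_n,U_n)$ for all $n$ and all $\mathcal T\ni i$.

### B. Coded Delivery Phase

The relay sends

$$
X_{\mathcal S}=P_{\mathcal S}+\sum_{i\in\mathcal S}\mathrm{sh}_{\mathcal S\setminus\{i\}}(g_{d_i},U_{d_i})
$$

to the users in $\mathcal S$. After removing its cached shares, user $i$ holds $\mathrm{sh}_{\mathcal T}(g_{d_i},U_{d_i})+P_{\mathcal T\cup\{i\}}$ for every $\mathcal T\not\ni i$. It applies the reconstruction map to these values and to its cached shares of $g_{d_i}$. This yields

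$$
g_{d_i}+\Lambda_iP=f_{d_i}+Q_i+C_{d_i}Q^{\rm usr}, \tag{6}
$$

from which it obtains $f_{d_i}$.

### C. Secrecy

We show that each secrecy requirement holds whenever certain nonzero polynomials in the entries of $G,C_1,\dots,C_D$ do not vanish. Write $U=(U_1,\dots,U_D)$.

*1) Secure caching:* Fix the library and $Q^{\rm rel}$. The map from $(U,Q,Q^{\rm usr})$ to the cache of user $i$ is an affine map between spaces of equal dimension, and its linear part does not depend on the fixed values. For $G=0$ it is a bijection, because the cache then contains $Q$ and $Q^{\rm usr}$, and (S2) determines $U$. Its determinant is therefore a nonzero polynomial. Where the determinant does not vanish, the cache is uniform and independent of $W$.

By (S1) and (6), the received signals are a function of the cache and $f_{d_i}$. Over all $r$ relays, the user's view is thus a function of its requested file and of a cache that is independent of $W$. This gives (3) with zero leakage.

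*2) Secure delivery:* Fix $\mathbf d$. Let $J$ be the $Dp\times(p+b)$ matrix with block rows $[\,I\ \ C_n\,]$. There are matrices $\Phi$ and $\Psi$, depending on $\mathbf d$ but not on $G$ or the $C_n$, such that the vector of all signals is

$$
X=\Phi f+\Theta\,(Q,Q^{\rm usr},U,Q^{\rm rel}),\qquad \Theta=[\,\Phi J\ \ \ \Psi+G\,].
$$

If the column space of $\Theta$ contains that of $\Phi$, then $X$ is uniform on the former for every library, and (2) follows.

The first $p$ columns of $\Phi J$ are linearly independent. Indeed, by (S3), the entries of $\Phi\,(x,\dots,x)$ indexed by $\mathcal S\ni1$ are the shares $\mathrm{sh}_{\mathcal S\setminus\{1\}}(x,0)$, and these determine $x$ by (S1). The other $b$ columns of $J$ are free. There are two cases.

- If $\operatorname{rank}\Phi\le p+b$, some choice of the $C_n$ gives $\operatorname{rank}\Phi J=\operatorname{rank}\Phi$.
- Otherwise, some choice gives $\operatorname{rank}\Phi J=p+b$. Since $p+b+Dq+a\ge L$, some $G$ then gives $\operatorname{rank}\Theta=L$.

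In either case, there is a minor that is a nonzero polynomial and whose nonvanishing gives the required containment.

There are finitely many users and demand vectors. Over a large enough extension field, some choice of $G$ and the $C_n$ therefore makes the product of all these polynomials nonzero. We fix such a choice before placement.

### D. Memory and Rate

Each user receives $p$ field elements per relay, so $R_2=1/r$. The cache sizes are given by

$$
M=m_t+1+\frac bp,\qquad E=m_t+\frac ap,\qquad \frac{a+b}p=(\rho_t-1-m_t)^+ .
$$

Memory sharing between the choices $a=0$ and $b=0$ proves the following theorem.

**Theorem 2.** *Let $t\in\{0,\dots,\hat K-1\}$. Server-free operation with secure caching and secure delivery is achievable, with $R_2=1/r$, whenever*

$$
M\ge m_t+1,\qquad E\ge m_t,\qquad M+E\ge m_t+\rho_t .
$$

**Corollary 2.** *For $M\ge1$, $E^{sc}(M)\le(\hat K-M)^+$. For $M>1$, $E^{sc}(M)\le D/(M-1)$. In particular, $M+E^{sc}(M)\le\kappa$ for some $M$.*

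*Proof:* The first bound is the case $t=0$. For the second, let $E=D/(M-1)$ and use (5) with $x=1+\max\{M-1,E\}$. Then $m_t\le\min\{M-1,E\}$ and $\rho_t\le x$, so all three conditions hold. For the last claim, take $M=1$ or $M=1+\sqrt D$. ∎

### E. An Illustrative Example

Let $h=7$, $r=4$ and $D=60$, so that $\hat K=20$. The scheme of [3] needs $(M,rN)=(1,80)$. For $t=1$, we have $p=19$, $q=1$, $L=190$ and $a+b=111$. Keeping the extra key at the relays gives $(M,rN)\approx(4.16,\,69)$. Keeping it at the users gives $(M,rN)\approx(10,\,63.16)$. The total memory falls from $81$ to about $73.16$ files. The next section shows that no scheme can go below $70$.

## V. Lower Bounds

We use Shearer's inequality [15] in the following form. If every index lies in at least $m$ sets $\mathcal J$ of a family, then $\sum_{\mathcal J}H(X_{\mathcal J}|T)\ge mH(X|T)$, where $X$ is the whole tuple.

### A. Two Uses of the Excess

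Fix a server-free scheme, and let $\eta=\max_{\mathbf d,k}H(W_{d_k}|O_k)$. By Fano's inequality, $\eta=o(1)$. Entropies are computed for a fixed $\mathbf d$, and $\mathbb E$ averages them over a uniform $\mathbf d\in[D]^K$. Let

$$
c_k=\sum_{j\in\mathcal N_k}H(V_j|Y_j)-H(V_{\mathcal N_k}|Z_k,Y_{\mathcal N_k})\ \ge0,
$$

and define

$$
y=\frac rh\sum_{j}\mathbb E\,I(V_j;Y_j),\qquad c=\frac1K\sum_k\mathbb E\,c_k,\qquad w=\frac1K\sum_kH(W|Z_k).
$$

Here $y$ measures how much $r$ relays transmit to all their users together. The quantity $c$ measures the redundancy that remains among the caches of a user and its relays.

Given $V_{\mathcal N_k}$, the signals $Y_{\mathcal N_k}$ are independent of $(W,Z_k)$. Since user $k$ may request any file,

$$
H(W|V_{\mathcal N_k},Z_k)\le D\eta. \tag{7}
$$

Under (2), it follows that

$$
H(V_{\mathcal N_k}|Z_k,Y_{\mathcal N_k})\ge H(W|Z_k,Y_{\mathcal N_k})-D\eta\ge D-M-o(1).
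$$

Each relay lies in a fraction $r/h$ of the sets $\mathcal N_k$. Hence, under (2),

$$
y+c=\frac1K\sum_k\Big[\sum_{j\in\mathcal N_k}H(V_j)-\mathbb E\,H(V_{\mathcal N_k}|Z_k,Y_{\mathcal N_k})\Big]\le\Delta+o(1). \tag{8}
$$

The relays encode independently, so $I(V_{\mathcal N_k};Y_{\mathcal N_k}|Z_k)\le\sum_{j\in\mathcal N_k}I(V_j;Y_j)$. This gives $c_k\le\sum_{j\in\mathcal N_k}H(V_j)-H(V_{\mathcal N_k}|Z_k)$. By (7), with or without secrecy,

$$
c\le rN-w+o(1). \tag{9}
$$

The next two subsections show that $y$ and $c$ cannot both be small. They do not use secrecy.

### B. An Auxiliary Network with Independent Relay Caches

The relay caches may be strongly dependent, for example through an MDS code. We remove this dependence by giving each user its own copy of the system, together with permutations that align that copy with the user's relays.

Let $\Omega=(W,V_{[h]},Z_{[K]})$. Let $\tau$ be the type, i.e., the empirical distribution, of $\ell$ independent copies of $\Omega$. Given $\tau$, make the following choices, each with fresh randomness.

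1. For each relay $j$, draw $A_j$ uniformly from the length-$\ell$ sequences whose type is the $V_j$-marginal of $\tau$.
2. For each user $k$, draw $\Omega^{(k)}$ uniformly from the length-$\ell$ sequences of type $\tau$. Its components are denoted by $W^{(k)}$, $V_j^{(k)}$, and so on.
3. For each $k$ and $j\in\mathcal N_k$, draw $\Pi_{j,k}$ uniformly from the permutations of the $\ell$ positions that carry $A_j$ to $V_j^{(k)}$. These exist because the two sequences have the same type.
4. For the demand $\mathbf d$, let $\tilde Y_j$ be the result of applying the encoder of relay $j$ separately to each entry of $A_j$.

Write $A=A_{[h]}$, $\tilde Y=\tilde Y_{[h]}$ and $\Pi_k=(\Pi_{j,k})_{j\in\mathcal N_k}$. The auxiliary cache of user $k$ is $B_k=(Z_k^{(k)},\Pi_k)$. The construction has two properties.

**(P1)** Given $\tau$, the $A_j$ are independent. Given $(\tau,A)$, the $K$ pairs $(\Omega^{(k)},\Pi_k)$ and the $h$ signals $\tilde Y_j$ are mutually independent. The law of the $k$-th pair depends on $A$ only through $A_{\mathcal N_k}$, and that of $\tilde Y_j$ only through $A_j$. Only $\tilde Y$ depends on $\mathbf d$.

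**(P2)** The pair $(A_j,\tilde Y_j)$ is distributed as $\ell$ independent copies of $(V_j,Y_j)$. The tuple $\big(\Omega^{(k)},(\Pi_{j,k}\tilde Y_j)_{j\in\mathcal N_k}\big)$ is distributed as $\ell$ independent copies of $(\Omega,Y_{\mathcal N_k})$, and it is independent of $\Pi_k$.

Property (P1) is immediate from the construction. For (P2), an i.i.d. sequence is uniform on its type class given its type. Thus, once $\tau$ is averaged out, each of $A_j$ and $\Omega^{(k)}$ is i.i.d.

Now condition on $\Omega^{(k)}$. Each value of $\Pi_{j,k}$ arises from exactly one value of $A_j$, and all values have the same probability. The $\Pi_{j,k}$, $j\in\mathcal N_k$, are therefore independent and uniform, whatever $\Omega^{(k)}$ is. Given $(\Omega^{(k)},\Pi_k)$, the sequence $\Pi_{j,k}\tilde Y_j$ is an entrywise encoding of $\Pi_{j,k}A_j=V_j^{(k)}$. This proves (P2).

From here to the end of Section V-C, entropies of auxiliary variables are conditioned on $\tau$ and divided by $\ell$. Since $H(\tau)=O(\log\ell)$, the conditioning changes each of them by $O(\ell^{-1}\log\ell)$. We omit these terms, because we let $\ell\to\infty$ with the scheme fixed. We then have

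$$
I(A;\tilde Y)=\sum_jI(V_j;Y_j),\qquad H(W^{(k)}|B_k)=H(W|Z_k), \tag{10}
$$

$$
H(W^{(k)}_{d_k}|B_k,\tilde Y)\le\eta,\qquad I(A;B_k|\tilde Y)=c_k. \tag{11}
$$

The first three relations follow directly from (P1) and (P2). For the last, the pairs $(A_j,\tilde Y_j)$ with $j\notin\mathcal N_k$ are jointly independent of $(B_k,A_{\mathcal N_k},\tilde Y_{\mathcal N_k})$ given $\tau$. Therefore

$$
I(A;B_k|\tilde Y)=\sum_{j\in\mathcal N_k}H(A_j|\tilde Y_j)-H(A_{\mathcal N_k}|Z_k^{(k)},\Pi_k,\tilde Y_{\mathcal N_k}).
$$

In the final term, apply the known permutation $\Pi_{j,k}$ to both $A_j$ and $\tilde Y_j$. By (P2), that term equals $H(V_{\mathcal N_k}|Z_k,Y_{\mathcal N_k})$, which proves (11).

Thus, given the signals, the cache $B_k$ reveals only $c_k$ about the relay caches, however large $M$ is.

### C. A Genie-Aided Bound

Let $T_k=(B_k,W^{(k)}_{d_k})$. A genie reveals the $T_k$ in a random order. To define the order, give each user an independent uniform time $\xi_k\in[0,1]$, and let $\mathcal P_x=\{k:\xi_k<x\}$. The expectation $\mathbb E$ now also averages over these times.

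*1) What the genie reveals:* By (P1), the $B_k$ are independent given $(A,\tilde Y)$. For any set $\mathcal P$ of users, (11) therefore gives

$$
\begin{aligned}
I(A;T_{\mathcal P})&\le I(A;\tilde Y)+I(A;B_{\mathcal P}|\tilde Y)+H(T_{\mathcal P}|B_{\mathcal P},\tilde Y)\\
&\le I(A;\tilde Y)+\sum_{k\in\mathcal P}(c_k+\eta).
\end{aligned}
$$

Independence of the $A_j$ gives $\sum_kH(A_{\mathcal N_k})=\hat KH(A)$. Shearer's inequality gives $\sum_kH(A_{\mathcal N_k}|T_{\mathcal P})\ge\hat KH(A|T_{\mathcal P})$. By (10), $\mathbb E\,I(A;\tilde Y)=Ky/\hat K$. Combining these facts,

$$
\sum_k\mathbb E\,I(A_{\mathcal N_k};T_{\mathcal P_x})\le\hat K\,\mathbb E\,I(A;T_{\mathcal P_x})\le K\big[y+x\hat K(c+\eta)\big]. \tag{12}
$$

*2) What the next user still needs:* Let $k\notin\mathcal P$. Then $(B_k,T_{\mathcal P})$ does not depend on $d_k$, and

$$
\begin{aligned}
\sum_{d_k=1}^DH(W^{(k)}_{d_k}|B_k,T_{\mathcal P})&\ge H(W^{(k)}|B_k)-I(W^{(k)};T_{\mathcal P}|B_k)\\
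&\ge H(W|Z_k)-I(A_{\mathcal N_k};T_{\mathcal P}).
\end{aligned} \tag{13}
$$

The last step uses (10) and the Markov chain $(W^{(k)},B_k)-A_{\mathcal N_k}-T_{\mathcal P}$ from (P1).

*3) Summing over the users:* We use the Markov chain $T_{[K]}-A-\tilde Y$, the chain rule, and (11). For any real $s\in[0,\hat K]$,

$$
I(A;\tilde Y)\ge\sum_kI(T_k;\tilde Y|T_{\mathcal P_{\xi_k}})\ge\sum_{k:\,\xi_k\le s/\hat K}\Big[H(W^{(k)}_{d_k}|B_k,T_{\mathcal P_{\xi_k}})-\eta\Big].
$$

Given $\xi_k=x$, the set of predecessors of user $k$ has the law of $\mathcal P_x\setminus\{k\}$. Replacing this set by $\mathcal P_x$ can only increase $I(A_{\mathcal N_k};T_{\mathcal P})$ in the last line of (13). Taking expectations, and using (13) and then (12), we obtain

$$
\frac K{\hat K}\,y\ge\frac KD\int_0^{s/\hat K}\big[w-D\eta-y-x\hat K(c+\eta)\big]\,dx .
$$

Evaluating the integral proves the following statement about the original scheme.

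**Proposition 1.** *Every server-free scheme, secure or not, satisfies*

$$
(D+s)\,y+\frac{s^2}2(c+\eta)\ge s\,(w-D\eta)\qquad\text{for all real }s\in[0,\hat K]. \tag{14}
$$

### D. Lower Bounds on the Excess

We always have $w\ge D-M-o(1)$. Under secure delivery, (8) bounds the left side of (14) by $\max\{D+s,s^2/2\}\,\Delta+o(1)$.

Suppose that (3) also holds. Taking $d_k=1$ gives $I(W_2;Z_k)=o(1)$. Taking $d_k=2$ gives $I(W_{-2};Z_k|W_2)\le I(W_{-2};O_k)+\eta=o(1)$. Hence $w=D-o(1)$, and (9) gives $0\le c\le E+o(1)$. With (8),

$$
(D+s)y+\frac{s^2}2c\le(D+s)(M+E)+\Big(\frac{s^2}2-D-s\Big)^+E+o(1).
$$

Letting $F\to\infty$ in (14) gives the main converse.

**Theorem 3.** *Let $s\in[0,\hat K]$ be real. For any $R_2$, server-free secure delivery requires*

$$
\max\{D+s,\ s^2/2\}\ \Delta\ \ge\ s\,(D-M). \tag{15}
$$

*If secure caching is also required, then $E\ge0$ and*

$$
(D+s)M+\max\{D+s,\ s^2/2\}\ E\ \ge\ sD. \tag{16}
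$$

The two terms in the maximum are equal at $\sigma=1+\sqrt{2D+1}$. The function $sD/(D+s)$ is increasing and equals $\sqrt{2D+1}-1$ at $\sigma$. Taking $s=\min\{\hat K,\sigma\}$ gives the next result, with $\lambda$ as in (1).

**Corollary 3.** *For $1\le M\le D$, $\Delta^s(M)\ge\frac{D-M}D\lambda$. For all $M\ge1$, $M+E^{sc}(M)\ge\lambda$.*

**Remark 2.** Proposition 1 also has a consequence without secrecy. Suppose that each relay broadcasts one message of rate $R_b$ to its users, and that $M+rN=D$. Then $y\le rR_b$, and (9) gives $c=o(1)$. Taking $s=\hat K$ yields $R_b\ge\frac{\hat K}r\cdot\frac{D-M}{D+\hat K}$. Sending the unicast signals of [3] one after another costs $\frac{\hat K}r\cdot\frac{D-M}D$. At the minimum total memory, the coded multicasting gain is therefore at most $1+\hat K/D$.

### E. Small End-User Caches

When $M$ is much smaller than $\sqrt D$, counting keys can give stronger bounds. By (7),

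$$
H(V_{\mathcal N_k}|W)\le H(V_{\mathcal N_k},Z_k)-I(W;V_{\mathcal N_k},Z_k)\le\Delta+o(1). \tag{17}
$$

For any set $\mathcal J$ of relays and any set $\mathcal U$ of users, data processing and (2) give

$$
I(W;Y_{\mathcal J}|Z_{\mathcal U})\le I(V_{\mathcal J};Y_{\mathcal J})\le H(V_{\mathcal J}|W)+o(1). \tag{18}
$$

*1) Second-hop rate at most $1/r$:* Let $\mathcal U$ consist of $u\le\min\{\hat K,D\}$ users of relay $j$. By Shearer's inequality, some set $\mathcal D$ of $u$ files has

$$
H(W_{\mathcal D}|Z_{\mathcal U})\ge\frac uD H(W|Z_{\mathcal U})\ge\frac uD(D-uM)-o(1).
$$

Let these users request these files. Their links from relays other than $j$ carry at most $u(r-1)/r+o(1)$ in total. Hence $I(W;Y_j|Z_{\mathcal U})\ge u/r-u^2M/D-o(1)$. By (17) and (18), the left side is at most $\Delta+o(1)$.

*2) Unit caches:* Let $M=1$ and $D\ge K$, with $R_2$ unrestricted. (The corresponding end point for a shared link with secure caching is studied in [16].) Write $Y=Y_{[h]}$ and $Z=Z_{[K]}$.

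Decodability and (2) give $I(Z_k;W_{d_k}|Y)\ge1-o(1)$, so $H(Z_k|Y,W_{d_k})=o(1)$. If all users request file $n$, it follows that

$$
I(W_{-n};Z|W_n)\le I(W_{-n};Y|W_n)+o(1)=o(1).
$$

The case $n=1$ gives $I(W_2;Z)=o(1)$, and the case $n=2$ then gives $I(W;Z)=o(1)$.

For distinct demands, we therefore have $I(W;Y|Z)\ge K-o(1)$. By (18), $H(V_{[h]}|W)\ge K-o(1)$. By Shearer's inequality, some user has $H(V_{\mathcal N_k}|W)\ge\hat K-o(1)$. Now (17) gives $\Delta\ge\hat K$, which Corollaries 1 and 2 attain.

**Theorem 4.** *(a) Server-free secure delivery with $R_2\le1/r$ requires $\Delta\ge u/r-u^2M/D$ for every integer $1\le u\le\min\{\hat K,D\}$.*

*(b) If $D\ge K$, then $\Delta^s(1)=1+E^{sc}(1)=\hat K$. That is, the least relay cache size at $M=1$ is exactly $(D+\hat K-1)/r$, with or without secure caching.*

## VI. Numerical Results and Discussion

### A. The Gap between the Bounds

**Corollary 4.** *Consider server-free operation with $R_2$ unrestricted.*

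*(a) For $\sqrt D\le M\le D$,*

$$
\frac{D-M}D\,\lambda\ \le\ \Delta^s(M)\ \le\ \frac{D-M}{D-1}\,\kappa .
$$

*Moreover,*

$$
\lambda\ \le\ \inf_{M\ge1}\big(M+E^{sc}(M)\big)\ \le\ \kappa .
$$

*In each case, the upper bound is at most $\sqrt2+O(D^{-1/2})$ times the lower bound, with an absolute implied constant.*

*(b) If $D\ge\hat K(\hat K-2)/2$, then for all $1\le M\le D$,*

$$
0\ \le\ \frac{D-M}{D-1}\hat K-\Delta^s(M)\ \le\ \frac{\hat K(\hat K+1)}{D+\hat K}\ <\ 3 .
$$

*(c) If $\sqrt{D/2}\le M\le\hat KD/(2D+\hat K)$ and $M>1$, then*

$$
\frac{(D-M)^2}{2DM}\ \le\ E^{sc}(M)\ \le\ \frac D{M-1}.
$$

*Proof:* The bounds in (a) are Corollaries 1–3. If $\hat K\le\sigma$, then $\kappa/\lambda\le1+\sigma/D$. Otherwise, $\kappa/\lambda\le(2\sqrt D+1)/(\sqrt{2D+1}-1)$.

The hypothesis of (b) says that $\hat K^2\le2(D+\hat K)$, i.e., $\hat K\le\sigma$. The first bounds of Corollaries 1 and 3 then differ by $\frac{D-M}{D-1}\cdot\frac{\hat K(\hat K+1)}{D+\hat K}$.

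In (c), the value $s=2DM/(D-M)$ lies in $[\sigma,\hat K]$, and (16) becomes $s^2E/2\ge DM$. The upper bound is Corollary 2. ∎

For $r=2$, we have $K=\hat K(\hat K+1)/2$, so (b) applies whenever $D\ge K$. Comparing with (4), the secure delivery scheme of [3] is then within four files of the least total memory.

### B. All Cache Sizes under a Second-Hop Constraint

All schemes in [3] and in this paper have $R_2\le1/r$. Let $\bar\Delta^s$ and $\bar E^{sc}$ denote the optima under this restriction. We write $\asymp_r$ for equality up to positive factors that depend only on $r$.

**Corollary 5.** *If $D\ge\hat K$, then*

$$
\bar\Delta^s(M)\asymp_r\frac{D-M}D\min\Big\{\hat K,\ \sqrt D+\frac DM\Big\}\qquad\text{for }1\le M\le D,
$$

$$
\bar E^{sc}(M)\asymp_r\min\Big\{\hat K,\ \frac DM\Big\}\qquad\text{for }1\le M\le\hat K/4 .
$$

*Proof:* We start with the upper bounds. For $M\le2$, we have $\hat K\le2D/M$, so $t=0$ suffices in both cases. For $M\ge2$, Corollary 2 bounds $\bar E^{sc}$. For $M\ge\sqrt D$, Corollary 1 bounds $\bar\Delta^s$. For $2\le M\le\sqrt D$, use (5) with $x=(D-1)/(M-1)\ge\sqrt D+1$. Then $M_t\le M$ and $m_t+\rho_t\le\sqrt D+2D/M$. Apply Theorem 1 with the better of this $t$ and $t=0$.

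For the lower bound on $\bar\Delta^s$, note that $\lambda\ge\frac12\min\{\hat K,\sqrt D\}$. Corollary 3 thus covers $M\ge\sqrt D/(2r)$. For smaller $M$, we have $D/M>\sqrt D$. Theorem 4(a) with $u=\min\{\hat K,\lfloor D/(2rM)\rfloor\}$ then gives

$$
\Delta\ge\frac u{2r}\ge\frac1{8r^2}\min\Big\{\hat K,\frac DM\Big\}.
$$

For the lower bound on $\bar E^{sc}$, take $s=4M\le\hat K\le D$ in (16). This gives $\max\{2D,8M^2\}E\ge2DM$, so $E\ge D/(4M)$ or $E\ge M$. In the second case, $2E\ge M+E\ge\bar\Delta^s(M)$. The first part then applies, with $(D-M)/D\ge3/4$. ∎

### C. Numerical Comparison

Table I shows the excess under both secrecy requirements, when the memory may be divided freely between users and relays. Every row has $D\ge K$. Upper bounds are rounded up and lower bounds are rounded down.

**Table I.** Excess $M+rN-D$ in files, with secure caching and secure delivery.

| $h$ | $r$ | $D$ | $\hat K$ | Scheme of [3] | Theorem 2 | Lower bound $\lambda$ |
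|---|---|---|---|---|---|---|
| 20 | 2 | 1000 | 19 | 20 | 19 ($t=0$) | 18.6 |
| 7 | 4 | 60 | 20 | 21 | 13.2 ($t=1$) | 10 |
| 20 | 4 | 5000 | 969 | 970 | 137.3 ($t=13$) | 99.0 |
| 16 | 8 | 12870 | 6435 | 6436 | 225.9 ($t=55$) | 159.4 |

In the first row, the converse shows that almost nothing can be gained over [3]. In the last row, the excess falls from half of the library to less than two percent of it.

## VII. Conclusion

We have studied how much extra memory the caches of a combination network need in order to replace the server under secure delivery. For $\sqrt D\le M\le D$, the least excess is of order $(1-M/D)\min\{\hat K,\sqrt D\}$, and our bounds determine it within a factor $\sqrt2+O(D^{-1/2})$. With secure caching added, the excess minimized over $M$ is of order $\min\{\hat K,\sqrt D\}$ and is determined within the same factor.

Three questions remain open. First, the factor $\sqrt2$ reflects the factor of about two between the converse of [11] and the scheme of [1], and we do not know which of our bounds is tight. Second, for $1<M\ll\sqrt D\ll\hat K$, we have found the order of the excess only for fixed $r$, $D\ge\hat K$ and $R_2\le1/r$. Third, our converse assumes a silent server, and extending it to a positive first-hop rate would require a further argument.
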